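# Extrapolating from Regularised Derivatives is Optimal for Differentiating Ill-Conditioned Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based training often requires the derivative of the solution of a positive definite system $Ax=b$. Implicit differentiation obtains it from one product with the derivative $\dot A$ of the matrix, which suffices in exact arithmetic. This paper asks how many products are needed when $A$ is numerically singular and the working precision is $\epsilon$. For solutions of smoothness $\nu>1$, we prove that the best worst-case error attainable with $n$ products is of exact order $\delta^{m/(m+1)}$, where $\delta=\epsilon^{\nu/(\nu+1)}$ is the attainable error in $x$ and $m=\min\{n,\nu-1\}$. One product therefore delivers at most half of the digits of the solution. The lower bound covers adaptive and randomised methods with unlimited access to $A$. It is attained by Richardson extrapolation over at most $n$ nuggets. For infinitely smooth solutions we determine the deterministic minimax error up to absolute constants, uniformly in $n$. We also show that inserting an extrapolating solver into the usual implicit formula can reverse the sign of the derivative.

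## 1 Introduction

Suppose that $x(\theta)\in\mathbb R^d$ solves $A(\theta)x(\theta)=b(\theta)$, where $A(\theta)$ is symmetric positive definite but may have eigenvalues far below the working precision. The common remedy is to add a nugget $\sigma>0$ and compute
$$x_\sigma:=(A+\sigma I)^{-1}b .$$
Hegde, Cockayne and Oates (2026) improve on this by extrapolating from several nuggets to $\sigma=0$. Their package `autonugget` differentiates the solution through the identity
$$\dot x=A^{-1}\dot b-A^{-1}\dot A\,A^{-1}b, \tag{1}$$
with one call to the solver for each inverse.

Like implicit differentiation in general, (1) applies $\dot A$ to a single vector. Each such product is a pass of automatic differentiation through the code that builds the matrix, so the number of products is a natural measure of cost. Three questions arise:

1. **Attainable accuracy:** If computation with $A$ is free, how accurate can the derivative be made with one product, or with $n$?
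2. **The role of extrapolation:** For the solution itself, a truncated singular value decomposition is an alternative to extrapolation. Can any alternative improve on extrapolation for the derivative?
3. **Order of operations:** Does it matter whether one extrapolates inside (1) or outside it?

The answer to the first question is that, for sufficiently smooth solutions, $n$ products yield the fraction $n/(n+1)$ of the correct digits of $x$, and no more. The answer to the second is no, up to a constant factor. The answer to the third is yes: extrapolating outside (1) can be optimal, while extrapolating inside it can give a relative error above 100%.

All three answers have the same cause. When the eigenvectors of $A(\theta)$ turn with $\theta$, the derivative can have a large component in the numerical null space of $A$, even if $x$ has none. The equation $A\dot x=\dot b-\dot Ax$ cannot resolve this component. A nugget recovers it because its bias $x-x_\sigma\approx\sigma A^{-1}x$ is amplified by $1/\sigma$ in the second solve. A more accurate solver removes the bias, and this information is lost with it.

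Section 2 constructs and analyses our estimator, Section 3 examines (1), and Section 4 establishes optimality.

### 1.1 Related Work

**Machine Learning.** Error bounds for inexact implicit differentiation are given by Grazzi et al. (2020), Blondel et al. (2022) and Ehrhardt and Roberts (2023). Their constants deteriorate with the condition number, so they do not cover our regime. Singular Hessians are studied by Vicol et al. (2022) and by Arbel and Mairal (2022), who point out that the linearised equation leaves a null-space component undetermined. Derivative rules for least-squares solvers are provided by Rader et al. (2023) and Roy et al. (2025). Hegde et al. (2026) bound the extrapolation error for $x$, with a constant proportional to $\lambda_{\min}(A)^{-(n+1)}$, and assess derivatives empirically.

**Numerical Analysis.** The closest earlier result is the derivative of the pseudo-inverse, due to Golub and Pereyra (1973). For a consistent symmetric system of constant rank it gives
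$$\dot x=A^+(\dot b-\dot Ax)+(I-A^+A)\dot AA^+x,$$
which uses two products and identifies the null-space term. We treat eigenvalues that are small but nonzero, for which no fixed number of products gives full accuracy. Source conditions and the rate $\epsilon^{\nu/(\nu+1)}$ for $x$ are classical (Engl et al., 1996), as is the use of extrapolation to reach such rates (Groetsch and King, 1979; Hämarik et al., 2010). Hovland and Hückelheim (2024) compare ways of differentiating linear solvers experimentally.

**Query Complexity.** Braverman et al. (2020) and Dereziński et al. (2026) count the exact products with $A$ needed to solve a system. Here $A$ is known in full, and the obstruction is finite precision. Our lower bounds use two standard devices of information-based complexity, an adversary who answers zero and a Gaussian prior (Traub et al., 1988). We know of no earlier trade-off between precision and the number of products with $\dot A$.

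## 2 Methodology

Section 2.1 specifies the problems considered and Section 2.2 defines the estimator. Its two sources of error are bounded in Sections 2.3 and 2.4, and balanced in Section 2.5.

**Notation.** The Euclidean and operator norms are both written $\|\cdot\|$. The parameter $\theta$ is scalar, which covers directional derivatives. A dot or $\partial$ denotes the derivative at $\theta=0$ with all nuggets held fixed, and an omitted argument means $\theta=0$. The constant $C$ may depend on $\nu$, $n$ and the reference nuggets. It never depends on $d$, $\epsilon$ or $\lambda_{\min}(A)$.

### 2.1 Problem Classes

A *problem* is a continuously differentiable map $\theta\mapsto(A(\theta),b(\theta))$, defined near $0$ in any dimension, with $A(\theta)$ symmetric positive definite, $\|A\|\le1$ and $\|\dot A\|\le1$. Put
$$u_\nu(\theta):=A(\theta)^{-\nu}x(\theta).$$

**Definition 1 (Smoothness classes).** For real $\nu>1$, the class $\mathcal F_\nu$ contains the problems with $\|u_\nu\|\le1$ and $\|\dot u_\nu\|\le1$. The class $\mathcal F_\infty$ contains the problems with $\|u_k\|\le4^k$ and $\|\dot u_k\|\le4^k$ for all integers $k\ge0$.

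The bound on $u_\nu$ is the usual source condition, which makes $x$ recoverable without control of $\lambda_{\min}(A)$. The bound on $\dot u_\nu$ asks that this condition persist to first order as $\theta$ moves. In $\mathcal F_\infty$, the solution involves only eigenvalues in $[1/4,1]$.

A useful example is a *rotating problem*. Let $v$ be a unit vector with $Av=\mu v$, and let $v,c,b$ be mutually orthogonal. Keep $b$ constant and set
$$A(\theta)=e^{\theta\Omega}Ae^{-\theta\Omega},\qquad \Omega=vc^\top-cv^\top .$$
Since $\Omega b=0$, we have $u_k(\theta)=e^{\theta\Omega}u_k$. Writing $a=(A-\mu I)c$, it follows that
$$\dot A=va^\top+av^\top,\qquad \dot x=(c^\top x)\,v=-\frac{a^\top x}{\mu}\,v,\qquad \|\dot u_k\|\le\|c\|\,\|u_k\|. \tag{2}$$
Thus $\dot x$ points along $v$, however small $\mu$ is.

### 2.2 Derivative Estimator

Fix reference nuggets $1=\sigma_1<\dots<\sigma_n$ and a scale $h\in(0,1]$. Polynomial extrapolation from $h\sigma_1,\dots,h\sigma_n$ to zero has the weights $\ell_i=\prod_{j\ne i}\sigma_j/(\sigma_j-\sigma_i)$. The regularised solutions satisfy
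$$x_\sigma=x-\sigma(A+\sigma I)^{-1}x,\qquad \dot x_\sigma=(A+\sigma I)^{-1}(\dot b-\dot Ax_\sigma). \tag{3}$$

**Definition 2 (Derivative estimator).** Given an approximation $\hat x$ to $x$ from any solver, put
$$y_i:=\hat x-h\sigma_i(A+h\sigma_iI)^{-1}\hat x,\qquad D_h:=\sum_{i=1}^n\ell_i\,(A+h\sigma_iI)^{-1}(\dot b-\dot Ay_i).$$

The first step restores the bias of each nugget to an accurate solution. This gives $x_{h\sigma_i}$ with the accuracy of $\hat x$, whereas computing it from $b$ could incur an error of order $\epsilon/h$. Given $\hat x$, the cost is $n$ factorisations and $n$ products with $\dot A$.

### 2.3 Analysis in Exact Arithmetic

If $\hat x=x$ and there is no rounding, then $D_h=\sum_i\ell_i\dot x_{h\sigma_i}$ by (3). The following bound is proved in Appendix A.2.

**Theorem 1 (Extrapolation error for the derivative).** *Let $1\le n<\nu$ and $m=\min\{n,\nu-1\}$. For every problem in $\mathcal F_\nu$ and every $h\in(0,1]$,*
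$$\underbrace{\Big\|\dot x-\sum_{i=1}^n\ell_i\dot x_{h\sigma_i}\Big\|}_{\text{extrapolation error}}\le C\,h^m .$$

The nuggets may be arbitrarily large relative to $\lambda_{\min}(A)$. The restriction $n<\nu$ loses nothing, since $\lceil\nu\rceil-1$ nuggets already give $m=\nu-1$.

### 2.4 Analysis in Finite Precision Arithmetic

We use a normwise model of rounding. The precision $\epsilon$ absorbs the dimension-dependent factors of backward error analysis (Higham, 2002).

- The vectors $b$ and $\dot b$ are available with error at most $\epsilon$.
- A product $\dot Ay$ is returned with error at most $\epsilon\|y\|$.
- A solve with nugget $\sigma$ and right-hand side $f$ returns $(A+\sigma I+E)^{-1}f$, where $\|E\|\le\epsilon$ and $E$ may change between calls.
- A linear combination $\sum_i t_iz_i$ is formed with error at most $\epsilon\sum_i|t_i|\|z_i\|$.

Let $\hat D_h$ be the computed value of $D_h$. Appendix A.3 proves:

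**Theorem 2 (Numerical error for the derivative).** *Consider a problem in $\mathcal F_\nu$, and suppose that $\|\hat x-x\|\le\delta$ with $2\epsilon\le\delta\le h\le1$. Then*
$$\underbrace{\Big\|\hat D_h-\sum_{i=1}^n\ell_i\dot x_{h\sigma_i}\Big\|}_{\text{numerical error}}\le C\,\frac{\delta}{h}.$$

Although two ill-conditioned solves are composed, only one factor of $1/h$ appears.

### 2.5 Selecting $h$

The bounds in Theorems 1 and 2 balance at $h_\star=\delta^{1/(m+1)}$, where
$$\|\hat D_{h_\star}-\dot x\|\le C\,\delta^{m/(m+1)}. \tag{4}$$
For the input $\hat x$, one can extrapolate the solution from $\lceil\nu\rceil$ nuggets of order $\epsilon^{1/(\nu+1)}$. For small $\epsilon$ this gives the classical accuracy
$$\delta=C\,\epsilon^{\nu/(\nu+1)}, \tag{5}$$
as verified in Appendix A.3. When $n<\nu-1$, the derivative thus uses smaller nuggets than the solution.

## 3 The Three-Solve Rule

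For a finite set $\Sigma$ of nuggets, let $G_\Sigma$ be the matrix that maps a right-hand side to the extrapolated solution. When $b$ is constant, evaluating (1) with this solver gives
$$D^{\mathrm{imp}}=-G_{\Sigma'}\,\dot A\,G_\Sigma\, b,$$
where the two calls may use different sets $\Sigma$ and $\Sigma'$. The next result holds in exact arithmetic and is proved in Appendix A.4.

**Theorem 3 (Sign reversal).** *Consider the rotating problem with*
$$A=\mathrm{diag}(1,\tfrac12,\tfrac14,\eta),\quad b=(1,1,1,0)^\top,\quad c=(-3,4,-1,0)^\top,\quad v=(0,0,0,1)^\top,$$
*where $0<\eta\le\frac14$. Then $\dot x=v$, and:*

1. *If $\Sigma=\Sigma'=\{\sigma\}$, then $D^{\mathrm{imp}}=(1+O(\sigma))\,\dot x$, uniformly in $\eta$.*
2. *If $\Sigma\subset(0,\frac1{20}]$ has at least two elements and $\eta<\frac1{72}\prod_{\sigma\in\Sigma}\sigma$, then $D^{\mathrm{imp}}$ is a negative multiple of $\dot x$ for every nonempty $\Sigma'$.*

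After rescaling $\theta$ and $b$ by absolute constants, this example belongs to $\mathcal F_\infty$. The derivative accuracy test of Hegde et al. (2026) uses $A(\theta)=\theta\tilde A$, whose eigenvectors do not move, so it cannot reveal this behaviour. Theorem 3 concerns the rule with given nuggets, and makes no claim about which nuggets the software would select.

## 4 Assessment of Optimality

We now compare (4) with every method that uses the same number of products.

### 4.1 Baselines

**Definition 3 ($n$-product method).** An *$n$-product method* receives $A$, $b$ and $\dot b$, each with error at most $\epsilon$. It chooses vectors $y_1,\dots,y_n$ in turn, and after each choice receives $\dot Ay_k$ with error at most $\epsilon\|y_k\|$. It then returns an estimate $D$ of $\dot x$. Its choices may be arbitrary measurable functions of the information received and of a random seed.

Evaluating (1) with any solvers whatsoever is a one-product method. The Golub–Pereyra formula, with any rank threshold, is a two-product method.

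### 4.2 Solutions of Finite Smoothness

Let $\mathcal E_n(\nu,\epsilon)$ be the infimum, over $n$-product methods, of the supremum of $\mathbb E\|D-\dot x\|$ over $\mathcal F_\nu$ and over admissible errors. Our main result is proved in Appendix A.5.

**Theorem 4 (Minimax error with $n$ products).** *Let $\nu>1$, $n\ge1$ and $m=\min\{n,\nu-1\}$. For all $\epsilon\in(0,1]$,*
$$C^{-1}\,\epsilon^{\frac{\nu}{\nu+1}\cdot\frac{m}{m+1}}\;\le\;\mathcal E_n(\nu,\epsilon)\;\le\;C\,\epsilon^{\frac{\nu}{\nu+1}\cdot\frac{m}{m+1}} .$$
*The lower bound remains true if $A$, $\dot b$ and all products are exact, and if only $q^\top\dot x$ must be estimated, for a suitable unit vector $q$ announced in advance.*

The last clause covers reverse-mode differentiation of a scalar loss. A reverse pass returns a number $z^\top\dot Ay$, which is no more informative than $\dot Ay$.

For $\nu\ge2$, one product gives exactly half of the digits available for the solution. Each further product improves the exponent until $n=\lceil\nu\rceil-1$, after which the exponent stays fixed.

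### 4.3 Solutions of Infinite Smoothness

One might suspect that this loss is caused by an inaccurate solution, or that it is confined to directions which do not affect predictions. To test both possibilities, we give the method $A$, $b$ and $\dot b$ exactly, and allow weaker norms.

For $s\in[0,1]$, let $\mathcal E_n^s(\epsilon)$ be the minimax value of $\|A^s(D-\dot x)\|$ over $\mathcal F_\infty$, among deterministic $n$-product methods for which only the products are inexact. When $A$ is a kernel matrix, $s=\frac12$ gives the reproducing kernel Hilbert space norm of the function with coefficients $D-\dot x$. Appendix A.6 proves:

**Theorem 5 (Absolute constants).** *For all $n\ge1$, $s\in[0,1]$ and $\epsilon\in(0,1]$,*
$$10^{-5}\,\epsilon^{\,n/(n+1-s)}\;\le\;\mathcal E^s_n(\epsilon)\;\le\;17\,\epsilon^{\,n/(n+1-s)} .$$
*The lower bound already holds for problems with $b$ constant and $A(\theta)$ analytic.*

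The loss therefore persists when $x$ is known exactly, and in each of these norms with $s<1$. Because the constants do not depend on $n$, an error of order $\epsilon$ requires, and is achieved by, $\Theta(\log(1/\epsilon))$ products for each fixed $s<1$.

## 5 Discussion

For numerically singular systems, the accuracy of a derivative is limited by the number of products with $\dot A$, and no improvement to the solver removes this limit. Extrapolation attains it, provided that the two solves within each term share a nugget and the extrapolation is performed last. Definition 2 can be wrapped around any existing solver.

Our results are worst-case statements, and we report no experiments. Families whose eigenvectors move slowly may be much easier than those constructed here. The choice of $h_\star$ requires a bound on the error of $\hat x$, and also knowledge of $\nu$ when $\nu<n+1$. We have not determined whether the optimal order can be reached without this knowledge using only $n$ products. The lower bound in Theorem 5 is proved only for deterministic methods, and the corresponding trade-off for higher derivatives remains open.

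## Appendix A: Proofs

Appendix A.1 collects four auxiliary results. Theorems 1–5 are then proved in order.

### A.1 Preliminary Results

The first identity is well known.

**Proposition 1 (Residual of extrapolation).** *Let*
$$r_\Sigma(\lambda)=\prod_{\sigma\in\Sigma}\frac{\sigma}{\lambda+\sigma},\qquad g_\Sigma(\lambda)=\frac{1-r_\Sigma(\lambda)}{\lambda}.$$
*Then $G_\Sigma=g_\Sigma(A)$, and hence $x-G_\Sigma b=r_\Sigma(A)x$.*

*Proof.* Let $P$, of degree less than $|\Sigma|$, interpolate $t\mapsto1/(\lambda+t)$ on $\Sigma$. The polynomial $1-(\lambda+t)P(t)$ has degree at most $|\Sigma|$, vanishes on $\Sigma$, and equals $1$ at $t=-\lambda$. It is therefore $\prod_{\sigma\in\Sigma}(\sigma-t)/(\sigma+\lambda)$. Set $t=0$. ∎

Write $T_t:=A(A+tI)^{-1}$ for $t>0$. Both $T_t$ and $I-T_t$ have norm at most one.

**Proposition 2 (Derivatives of filters).** *Let $W=T_{t_1}\cdots T_{t_k}$ with $0<t_1\le\dots\le t_k$. For every problem,*
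$$\|\partial(A^\beta W)\|\le C_{k,\beta}\,t_k^{\beta-1}\quad(0\le\beta<1),\qquad \|\partial(A^\beta W)\|\le C_{k,\beta}\quad(\beta\ge1).$$
*The second bound also holds for $W=I$.*

*Proof.* We first show by induction that $\|\partial W\|\le k^2/t_k$. For $k=1$, the derivative $\partial T_t=t(A+tI)^{-1}\dot A(A+tI)^{-1}$ has norm at most $1/t$. For $k\ge2$, the identity $(I-T_{t_1})T_{t_k}=(t_1/t_k)T_{t_1}(I-T_{t_k})$ gives
$$W=T_{t_2}\cdots T_{t_k}-\frac{t_1}{t_k}\,T_{t_1}\cdots T_{t_{k-1}}(I-T_{t_k}).$$
By the induction hypothesis and the product rule,
$$\|\partial W\|\le\frac{(k-1)^2}{t_k}+\frac{t_1}{t_k}\cdot\frac k{t_1}\le\frac{k^2}{t_k}.$$
This settles $\beta=0$.

For $0<\beta<1$, use $A^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty t^{\beta-1}T_t\,dt$. Differentiation under the integral is justified because $A(\theta)$ is uniformly positive definite near $\theta=0$. Applying the case $\beta=0$ to $T_tW$ gives
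$$\|\partial(A^\beta W)\|\le\int_0^\infty t^{\beta-1}\frac{(k+1)^2}{\max\{t,t_k\}}\,dt=\frac{(k+1)^2}{\beta(1-\beta)}\,t_k^{\beta-1}.$$

For $\beta\ge1$, put $j=\lfloor\beta\rfloor$ and write $A^\beta W=(I+A)^j\,A^{\beta-j}\,T_1^jW$. The largest parameter in the product $T_1^jW$ is at least $1$. The first bound and the product rule now give the second. ∎

Both lower bounds use the following spectrum. For $0<\sigma\le\frac14$, let
$$\mu_j=\frac{(j+1)\sigma}{n+1}\quad(0\le j\le n),\qquad \lambda_k=\frac12+\frac{k}{2(n+1)}\quad(0\le k\le n+1).$$
Let $\Lambda=\mathrm{diag}(\lambda_k)$ act on $H=\mathbb R^{n+2}$, and let $\bar e\in H$ be the unit vector with equal positive entries. Define a linear map $K:\bar e^\perp\to\mathbb R^{n+1}$ and a number $S$ by
$$(K\zeta)_j=\zeta^\top(\Lambda-\mu_jI)^{-1}\bar e,\qquad S=(\sigma/420)^n. \tag{6}$$

**Proposition 3 (A Cauchy matrix bound).** *For every $\zeta\in H$ orthogonal to $\bar e$, we have $\|K\zeta\|_\infty\ge S\|\zeta\|$. In particular, $K$ is invertible.*

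*Proof.* Put $a_k=\zeta_k/\sqrt{n+2}$ and $P(t)=\sum_ka_k\prod_{l\ne k}(\lambda_l-t)$. Since $\sum_ka_k=0$, the degree of $P$ is at most $n$. Moreover,
$$|P(\mu_j)|=|(K\zeta)_j|\prod_l(\lambda_l-\mu_j)\le\|K\zeta\|_\infty.$$
Lagrange interpolation at the $\mu_j$, together with $(n+1)^n/n!\le e^n$, gives
$$\max_{t\in[0,1]}|P(t)|\le\|K\zeta\|_\infty\Big(\frac{n+1}{\sigma}\Big)^n\sum_{j=0}^n\frac1{j!\,(n-j)!}\le\Big(\frac{2e}\sigma\Big)^n\|K\zeta\|_\infty .$$
Since $a_k=P(\lambda_k)/\prod_{l\ne k}(\lambda_l-\lambda_k)$, we obtain in the same way
$$\sum_k|a_k|\le\frac{(4(n+1))^{n+1}}{(n+1)!}\max_{[0,1]}|P|\le4(4e)^n\max_{[0,1]}|P| .$$
Hence $\|\zeta\|\le4\sqrt{n+2}\,(8e^2/\sigma)^n\|K\zeta\|_\infty$. Finally, $4\sqrt{n+2}\le7^n$ and $56e^2<420$. ∎

The last result is the standard Gaussian argument for randomised methods.

**Proposition 4 (Unobserved directions).** *Let $f$ be a linear functional on $\mathbb R^p$. Suppose that a randomised procedure observes $\mathcal L_0\omega,\dots,\mathcal L_n\omega$, where the linear maps $\mathcal L_k$ are chosen adaptively, and returns $\hat f$. Suppose that, for every possible sequence of maps, their common kernel contains a vector $\omega'$ with $\|\omega'\|\le1$ and $f(\omega')\ge\Delta>0$. Then, for every $\rho>0$,*
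$$\sup_{\|\omega\|\le\rho}\mathbb E|\hat f-f(\omega)|\ge\frac{\rho\Delta}{4\sqrt{10p}} .$$

*Proof.* Draw $\omega\sim N(0,t^2I)$ with $t=\rho/\sqrt{10p}$. Condition on the seed and then on one observation at a time. At each step the next map is determined, so ordinary Gaussian conditioning applies. The final conditional law of $\omega$ is Gaussian with covariance $t^2\Pi$, where $\Pi$ is the orthogonal projection onto the common kernel.

Thus $f(\omega)$ has conditional standard deviation at least $t\Delta$. It follows that $|\hat f-f(\omega)|\ge t\Delta/2$ with probability at least $1-(2\pi)^{-1/2}>0.6$. Markov's inequality gives $\mathbb P(\|\omega\|>\rho)\le0.1$. Therefore $\mathbb E\big[|\hat f-f(\omega)|\,\mathbf 1_{\|\omega\|\le\rho}\big]\ge t\Delta/4$, which implies the claim. ∎

### A.2 Proof of Theorem 1

Let $W=T_{h\sigma_1}\cdots T_{h\sigma_n}$. By Proposition 1, for all $\theta$ near $0$,
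$$x-\sum_i\ell_ix_{h\sigma_i}=h^n\Big(\prod_i\sigma_i\Big)A^{\nu-n}W\,u_\nu .$$
Since $\|A^{\nu-n}W\|\le1$, the derivative has norm at most $Ch^n\big(1+\|\partial(A^{\nu-n}W)\|\big)$. By Proposition 2, this is at most $Ch^n$ if $\nu-n\ge1$, and at most $Ch^{\nu-1}$ if $0<\nu-n<1$. ∎

### A.3 Proof of Theorem 2 and of (5)

For $\sigma\ge2\epsilon$ and $\|E\|\le\epsilon$, we have $\|(A+\sigma I+E)^{-1}\|\le2/\sigma$. If $z=(A+\sigma I)^{-1}f$, and $\hat z$ is computed from a perturbed right-hand side $\hat f$, then $\hat z-z=(A+\sigma I+E)^{-1}(\hat f-f-Ez)$. Hence
$$\|\hat z-z\|\le\frac2\sigma\big(\|\hat f-f\|+\epsilon\|z\|\big). \tag{7}$$
Also $x=A^\nu u_\nu$, $b=A^{\nu+1}u_\nu$ and $x_\sigma=A^\nu T_\sigma u_\nu$. These vectors have norm at most $1$, and by Proposition 2 their derivatives have norm at most $C$.

Fix $\sigma=h\sigma_i$, so that $\sigma\ge\delta\ge2\epsilon$. The vector $z=(A+\sigma I)^{-1}\hat x$ satisfies
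$$\|z\|\le\|T_\sigma A^{\nu-1}u_\nu\|+\delta/\sigma\le2 .$$
By (7), the computed value obeys $\sigma\|\hat z-z\|\le4\epsilon$. Now $\hat x-\sigma z=T_\sigma\hat x$ and $x_\sigma=T_\sigma x$. Including the rounding of the subtraction, we get
$$\|\hat y_i-x_\sigma\|\le\delta+C\epsilon\le C\delta .$$
The computed right-hand side of the second solve is therefore within $C\delta$ of $\dot b-\dot Ax_\sigma$. By (3) and (7), the output of that solve differs from $\dot x_\sigma$ by at most
$$\frac2\sigma\big(C\delta+\epsilon\|\dot x_\sigma\|\big)\le \frac{C\delta}{h}.$$
These outputs have norm at most $C$, so forming their weighted sum adds an error of at most $C\epsilon$. This proves Theorem 2.

For (5), let $p=\lceil\nu\rceil$, $\tau=\epsilon^{1/(\nu+1)}$ and $\Sigma=\{\tau,2\tau,\dots,p\tau\}$, with $\epsilon$ small enough that $\tau\ge2\epsilon$. Since $r_\Sigma(\lambda)\le(p\tau/(\lambda+p\tau))^\nu$, Proposition 1 bounds the extrapolation error by $(p\tau)^\nu$. By (7), each solve has error at most $4\epsilon/\tau=4\tau^\nu$. The total error is at most $C\tau^\nu$. ∎

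### A.4 Proof of Theorem 3

Here $x=(1,2,4,0)^\top$ and $c^\top x=1$, so $\dot x=v$ by (2). Proposition 1, equation (2) and $c^\top b=0$ give
$$D^{\mathrm{imp}}=-g_{\Sigma'}(\eta)\,\big[c^\top(A-\eta I)G_\Sigma b\big]\,v=g_{\Sigma'}(\eta)\,\big[c^\top r_\Sigma(A)b+\eta\,c^\top G_\Sigma b\big]\,v. \tag{8}$$
For $\Sigma=\Sigma'=\{\sigma\}$, this equals $(c^\top x_\sigma)v$. The coefficient does not depend on $\eta$ and is $1+O(\sigma)$.

Now let $n=|\Sigma|\ge2$ with $\Sigma\subset(0,\frac1{20}]$, and write $r=r_\Sigma$. Comparing factors gives $r(1)/r(\frac12)\ge2^{-n}$ and $r(\frac14)/r(\frac12)\ge(11/6)^n$. Thus
$$c^\top r(A)b=-3r(1)+4r(\tfrac12)-r(\tfrac14)\le r(\tfrac12)\big[4-3\cdot2^{-n}-(11/6)^n\big].$$
The bracket equals $-\frac19$ for $n=2$ and is below $-2$ for $n\ge3$. Also $r(\frac12)\ge\prod_{\sigma\in\Sigma}\sigma$ and $c^\top G_\Sigma b\le4g_\Sigma(\frac12)\le8$. The last bracket in (8) is therefore at most $8\eta-\frac19\prod_{\sigma\in\Sigma}\sigma<0$, while $g_{\Sigma'}(\eta)>0$. ∎

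### A.5 Proof of Theorem 4

**Upper bound.** For small $\epsilon$, combine (4) and (5), using $\min\{n,\lceil\nu\rceil-1\}$ nuggets for the derivative. Exact computation with perturbed inputs is a special case of the model in Section 2.4. For $\epsilon$ bounded away from zero, return $0$ and use $\|\dot x\|\le C$.

For the lower bound, put $\tau=\epsilon^{1/(\nu+1)}$. We specify problems through $(A,\dot A,u_\nu,\dot u_\nu)$, taking $A(\theta)$ and $u_\nu(\theta)$ affine and $b(\theta)=A(\theta)^{\nu+1}u_\nu(\theta)$. We use the Daleckii–Krein formula (Bhatia, 1997, Chapter V): if $A=\mathrm{diag}(t_i)$ is positive definite, then
$$[\partial(A^\beta)]_{ij}=\phi_\beta(t_i,t_j)\,\dot A_{ij},\qquad \phi_\beta(t,t')=\frac{t^\beta-t'^\beta}{t-t'},$$
with $\phi_\beta(t,t)=\beta t^{\beta-1}$.

**Lower bound for $n\le\nu-1$.**

*Step 1: a linear family of problems.* Use (6) with $\sigma=\frac14\tau^{\nu/(n+1)}$. Then $\sigma\le\tau/4$ and $\sigma S\le\tau^\nu$. Let $\mathbb R^d=H\oplus L\oplus M$, where $L$ and $M$ have orthonormal bases $v_0,\dots,v_n$ and $v'_0,\dots,v'_n$. Set
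$$A=\Lambda\oplus\mathrm{diag}(\mu_j)\oplus\tau I,\qquad N=\tfrac12\sum_j\big(v_jv_j'^\top+v'_jv_j^\top\big).$$
Put $\gamma=2^{-\nu-1}$, $x^\circ=\gamma\bar e$ and $w=\Lambda^{-\nu}x^\circ$, so that $\|w\|\le\frac12$.

The unknown is $\omega=(Z,\alpha)$, where $Z$ is a symmetric matrix on $H\oplus L$, extended by zero, and $\alpha\in\mathbb R^{n+1}$. Its norm is given by $\|\omega\|^2=\|Z\|_F^2+\|\alpha\|^2$. With $P_H$ the projection onto $H$, define
$$\dot A=N+Z,\qquad u_\nu=w+\sum_j\alpha_jv'_j,$$
$$\dot u_\nu=\sum_j\big[v_j^\top Z(\Lambda-\mu_jI)^{-1}w\big]v_j-\Lambda^{-\nu}P_H\,\partial(A^\nu)\,w .$$
The last term involves only the $H\times H$ block of $Z$. Since $\phi_\nu\le\nu$ on $(0,1]^2$ and $\|(\Lambda-\mu_jI)^{-1}\|\le4$, we have $\|\dot u_\nu\|\le C\|Z\|_F$. Hence there is $\rho\in(0,\frac12]$, depending only on $\nu$ and $n$, such that the problem lies in $\mathcal F_\nu$ whenever $\|\omega\|\le\rho$.

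*Step 2: the information available.* We compute $\dot x=\partial(A^\nu)u_\nu+A^\nu\dot u_\nu$ block by block. The $H$ component cancels by construction. The $M$ component vanishes, because $\dot A$ couples $M$ only to $L$ and $u_\nu$ has no $L$ component. With $\phi_j=\phi_\nu(\mu_j,\tau)\in(0,\nu\tau^{\nu-1}]$, the $L$ components are
$$\dot x_j:=v_j^\top\dot x=v_j^\top Z(\Lambda-\mu_jI)^{-1}x^\circ+\tfrac12\phi_j\alpha_j . \tag{9}$$
Since $x=x^\circ+\tau^\nu\sum_j\alpha_jv_j'$ and $\dot b=\dot Ax+A\dot x$,
$$b=\Lambda x^\circ+\epsilon\sum_j\alpha_jv'_j,\qquad \dot b=Zx^\circ+\sum_j\big(\tfrac12\tau^\nu\alpha_j+\mu_j\dot x_j\big)v_j . \tag{10}$$
Give the method $\Lambda x^\circ$ in place of $b$, which is admissible when $\|\omega\|\le\rho$, and give it everything else exactly. As $N$ is fixed, it learns only $\dot b,Zy_1,\dots,Zy_n$, all of which are linear measurements of $\omega$. The target $f(\omega)=q^\top\dot x$, with $q=(n+1)^{-1/2}\sum_jv_j$, is also linear in $\omega$.

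*Step 3: an unobserved direction.* Fix any $y_1,\dots,y_n$, and identify $L$ with $\mathbb R^{n+1}$. The vectors $z=\xi+SK^{-1}\xi$, for $\xi\in L$, form a subspace of $H\oplus L$ of dimension $n+1$. We can therefore choose $\|\xi\|=1$ so that $z$ is orthogonal to every $y_k$. Proposition 3 gives $\|SK^{-1}\xi\|\le1$, so $\|z\|^2\le2$. Take
$$Z=zz^\top,\qquad \alpha_j=-\frac{2\gamma S\mu_j\xi_j^2}{\tau^\nu+\mu_j\phi_j}.$$
Then $Zy_k=0$ for every $k$, and $Zx^\circ=0$ because $z\perp\bar e$. The first term of (9) equals $\gamma S\xi_j^2$, so
$$\dot x_j=\frac{\gamma S\xi_j^2\,\tau^\nu}{\tau^\nu+\mu_j\phi_j}\ge\frac{\gamma S\xi_j^2}{1+\nu}.$$
Substituting into (10) gives $\dot b=0$. Moreover $\|\alpha\|\le2\gamma\sigma S\tau^{-\nu}\le1$ and $\|Z\|_F\le2$, so $\|\omega\|\le3$.

Proposition 4 now applies with $\Delta=\gamma S/\big(3(1+\nu)\sqrt{n+1}\big)$, in a dimension that depends only on $n$. The worst-case expected error is at least $C^{-1}S\ge C^{-1}\tau^{\nu n/(n+1)}$, as required.

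**Lower bound for $n>\nu-1$.** Let $t=\tau/3$ and $A=t\,\mathrm{diag}(1,2,3)$. Let $\dot A$ have entries $\frac12$ in positions $(1,2)$, $(2,1)$, $(1,3)$ and $(3,1)$, and zeros elsewhere. Take $\dot u_\nu=0$ and $u_\nu=\pm(0,w_2,w_3)^\top$, a unit vector. Only the first coordinates of $\dot b$ and $\dot x$ can be nonzero, and they equal
$$\pm\frac{t^\nu}2\sum_{k=2}^3\frac{k^{\nu+1}-1}{k-1}\,w_k\qquad\text{and}\qquad\pm\frac{t^{\nu-1}}2\sum_{k=2}^3\frac{k^\nu-1}{k-1}\,w_k ,$$
respectively. Choose $(w_2,w_3)$, depending only on $\nu$, so that the first sum vanishes. The ratio $(k^{\nu+1}-1)/(k^\nu-1)$ lies in $(k,k+1)$, so it differs for $k=2$ and $k=3$. The second sum is therefore nonzero.

Both problems have $\|b\|\le\epsilon$, so the method may be given $0$ in place of $b$. They also share $A$, $\dot A$ and $\dot b$. For one of them, the expected error in the first coordinate is at least $C^{-1}\tau^{\nu-1}$. This is the claimed order when $m=\nu-1$. ∎

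### A.6 Proof of Theorem 5

Put $t=\epsilon^{1/(n+1-s)}$ and $S=t^n=\epsilon\,t^{s-1}$, so that $\epsilon\le S\le1$. We must show that $10^{-5}S\le\mathcal E_n^s(\epsilon)\le17S$.

**Upper bound.** Let $\sigma=t/8$, and define
$$r(\lambda)=\frac{\sigma^n}{\lambda^n+\sigma^n},\qquad g(\lambda)=\frac{\lambda^{n-1}}{\lambda^n+\sigma^n}.$$
The method knows every $u_k$. It requests the $n$ products $p_0=\dot A(x-\sigma^nu_n)$ and $p_j=\dot Au_j$ for $1\le j<n$, and returns
$$D=g(A)(\dot b-p_0)+r(A)\sum_{j=1}^{n-1}A^{j-1}p_j .$$

Suppose first that the products are exact. Then $\dot b-p_0=A\dot x+\sigma^n\dot Au_n$, so
$$D=(I-r(A))\,\dot x+r(A)\sum_{j=1}^nA^{j-1}\dot Au_j .$$
Differentiating $x=A^nu_n$ shows that the sum equals $\dot x-A^n\dot u_n$. Hence $D-\dot x=-r(A)A^n\dot u_n$, and $\|A^s(D-\dot x)\|\le(4\sigma)^n\le S$.

Next, $y^\beta/(1+y^n)\le1$ for $y>0$ and $0\le\beta\le n$. This gives $\|A^sg(A)\|\le\sigma^{s-1}$ and $\|A^{s+j-1}r(A)\|\le\sigma^{s+j-1}$. The errors in the products therefore contribute at most
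$$\epsilon\,\sigma^{s-1}\sum_{j=0}^n(4\sigma)^j\le2\epsilon\,\sigma^{s-1}\le16S .$$

**Lower bound.** We keep $b$ constant and answer every product with $0$. It suffices to find two problems in $\mathcal F_\infty$ that share $A$ and $b$, are consistent with these answers, and have opposite derivatives satisfying $\|A^s\dot x\|\ge10^{-5}S$.

If $420t>\frac14$, then $S\le1680\,\epsilon$. The scalar problems $A(\theta)=1\pm\epsilon\theta$, $b=1$ have $\dot x=\mp\epsilon$ and meet the requirements.

Otherwise use (6) with $\sigma=420t$, so that the two definitions of $S$ agree. Let
$$A=\Lambda\oplus\mu_0I_{n+1}\oplus\dots\oplus\mu_nI_{n+1},\qquad b=\tfrac12\bar e .$$
Then $x\in H$, $\frac12\le\|x\|\le1$ and $\|u_k\|\le2^k$. Let $y_1,\dots,y_n$ be the vectors that the method chooses when all answers are zero.

Choose a unit vector $\zeta\in H$ orthogonal to $\bar e$ and to every $y_k$. By Proposition 3, there is $\mu\in\{\mu_0,\dots,\mu_n\}$ for which
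$$B:=\zeta^\top(\Lambda-\mu I)^{-1}b\qquad\text{satisfies}\qquad|B|\ge S/2 .$$
Choose a unit vector $v$ in the $\mu$-eigenspace that is orthogonal to every $y_k$. There are two cases.

*Case 1: $|\zeta^\top x|\ge S/8$.* Take $A(\theta)=A\pm\frac\theta2\zeta\zeta^\top$. All the requested products vanish. Differentiating $u_k=A^{-k-1}b$ within $H$ gives $\|\dot u_k\|\le(k+1)2^k\le4^k$, so both problems lie in $\mathcal F_\infty$. Their derivatives are $\dot x=\mp\frac12(\zeta^\top x)\Lambda^{-1}\zeta$, and hence $\|A^s\dot x\|\ge S/16$.

*Case 2: $|\zeta^\top x|<S/8$.* Let $\Gamma=x^\top(\Lambda-\mu I)^{-1}b$, which lies in $[\|x\|^2,2\|x\|^2]$. Set
$$a=\frac\epsilon{20}\Big(x-\frac\Gamma B\,\zeta\Big),\qquad c=(\Lambda-\mu I)^{-1}a .$$
Then $c\in H$ and $c^\top b=0$. Also $\|a\|\le\frac\epsilon{20}(1+4/S)\le\frac14$, so $\|c\|\le1$. By (2), the rotating problems built from $(v,c)$ and $(-v,c)$ both lie in $\mathcal F_\infty$. They satisfy
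$$\|\dot Ay_k\|=\frac\epsilon{20}|x^\top y_k|\le\epsilon\|y_k\|,$$
so the zero answers are admissible. Since $|\zeta^\top x|\le|B|/4$,
$$a^\top x\ge\frac\epsilon{20}\cdot\frac{\|x\|^2}2\ge\frac\epsilon{160}.$$
Using (2) once more,
$$\|A^s\dot x\|=\mu^{s-1}a^\top x\ge\frac{(420t)^{s-1}\epsilon}{160}\ge\frac{S}{67200}>10^{-5}S .$$
This completes the proof. ∎
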